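# Self-Normalized Concentration of Averaged Stochastic Gradient Descent under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under heavy-tailed gradient noise, the error of averaged stochastic gradient descent (SGD) has a polynomial tail. We show that ordinary batch-means studentization removes this tail, without any change to the algorithm. We consider a fixed linear functional of the parameter, a strongly convex objective with standard smoothness conditions, and step sizes of order $t^{-\beta}$ with $1/2<\beta<1$. With two finite moments, a positive limiting variance and $K=o(t^{1-\beta})$ equal batches, the $t$-statistic has tail $\exp\{-(1+o(1))z^2/2\}$ for $1\ll z^2\ll K$. The scale $t^{1-\beta}$ cannot be exceeded by a consistent procedure that observes only the trajectory of the functional. With more than two moments, the tail agrees with Student's to relative error $o(1)$ in an explicit polynomial range of $z$. For regularly varying noise of index $\kappa\in(1,2)$, with $\beta>1/\kappa$ and polynomially fewer batches, the decay is still of Gaussian type, and we identify its constant. In contrast, plug-in studentization can retain a polynomial tail even when the true Hessian is supplied.**

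***Index Terms*—Batch means, Heavy tails, Moderate deviations, Self-normalization, Stochastic gradient descent.**

## I. Introduction

Estimates computed from a data stream are often needed at very high confidence, for instance when many streams are monitored at once. The standard estimator of the minimizer $\omega^*\in\mathbb R^d$ of $F(\omega)=\mathbb E f(\omega,X)$ is the Polyak–Ruppert average of the SGD iterates ([1, 2, 3]),

$$\omega_s=\omega_{s-1}-\gamma_s\nabla f(\omega_{s-1},X_s),\qquad \bar\omega_t=\frac1t\sum_{s=1}^t\omega_s. \tag{1}$$

Here $X_1,X_2,\ldots$ are i.i.d., $\omega_0$ is fixed, and $\gamma_s=\gamma_1s^{-\beta}$ with $\beta\in(1/2,1)$.

Zhang, Lou and Wu [4] proved a Nagaev-type inequality [5] for (1), extending the linear case in [6]. If the noise has $q>2$ moments and the run starts at $\omega^*$, then for a unit vector $\alpha$,

$$\mathbb P\big(\sqrt t\,|\alpha^\top(\bar\omega_t-\omega^*)|>z\big)\le Ct^{1-q/2}z^{-q}+2e^{-cz^2}. \tag{2}$$

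The order of the polynomial term cannot be improved, and it dominates once $z^2$ exceeds a multiple of $\log t$. This suggests that inference from unmodified SGD must break down at error probabilities that are polynomially small in $t$.

We show that it need not. Coverage is governed by the studentized error, and a suitable studentization has no polynomial term. Write $t=Km$ with $K\ge2$, dropping fewer than $K$ final iterates if necessary. Let $\bar\omega^{(k)}$ be the mean of the $k$-th batch of $m$ consecutive iterates, and define

$$\hat\sigma^2=\frac m{K-1}\sum_{k=1}^K\{\alpha^\top(\bar\omega^{(k)}-\bar\omega_t)\}^2,\qquad T=\frac{\sqrt t\,\alpha^\top(\bar\omega_t-\omega^*)}{\hat\sigma}. \tag{3}$$

Consider the usual Student interval based on $T$, with nominal error probability $\delta$. Under the assumptions of [4] and a positive limiting variance, we prove the following.

- With two moments, the true error probability is $\delta^{1+o(1)}$ whenever $1\ll\log(1/\delta)\ll K\ll t^{1-\beta}$.
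- With $q>2$ moments, it is $(1+o(1))\delta$ in a smaller range. For $q\ge5/2$, $\beta=3/5$ and $K\asymp t^{1/5}$, this range is $\log(1/\delta)=o(t^{1/5})$.
- There is a smooth two-dimensional problem on which no consistent interval computed from $(\alpha^\top\omega_s)_{s\le t}$ has error probability below $e^{-Ct^{1-\beta}}$. On the same problem, the plug-in statistic has a polynomial tail.

We also determine the logarithmic tail of $T$ for regularly varying noise with infinite variance.

Plug-in and batch-means inference for SGD were developed in [7, 8, 9], with guarantees at a fixed confidence level. Infinite variance is treated in [10]. Berry–Esseen bounds ([11, 12]) and the analysis of parallel runs in [13] rest on absolute approximation errors of polynomial order, so they reach only polynomially small $\delta$.

For independent observations, self-normalized deviation theorems under weak moment conditions are due to Shao [14] and to Jing, Shao and Wang [15]. Extensions cover sequences whose dependence decays at a fixed geometric rate ([16, 17, 18]) and martingales with controlled conditional moments [19]. The recent paper [20] concerns SGD with a constant step size, centered at a stationary mean.

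These results do not cover (3). The process (1) is non-stationary and biased, and its memory grows like $t^\beta$. Moreover, a single outlier can act on many batches. Replacing the batches by finitely dependent ones, as in [4, 16], leaves an exceptional probability bounded by $e^{-cm\gamma_t}$. This restricts $z^2$ to $\min\{K,m\gamma_t\}=O(t^{(1-\beta)/2})$. We reach the scale $t^{1-\beta}$ through a comparison that has a multiplicative error and no exceptional event.

Section II states this comparison. Sections III and IV treat finite and infinite variance, and Section V gives the lower bounds. Proofs are in Section VI.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. Let $\mathcal F_s=\sigma(X_1,\ldots,X_s)$. Positive constants $c,C$ may depend on the problem, $\alpha$, $\omega_0$, $\gamma_1$ and $\beta$, but not on $t$, $K$ or $z$. Limits are taken along arbitrary sequences $(t,K,z)$ satisfying the stated conditions. We set $0/0=0$, and $a/0=\pm\infty$ according to the sign of $a\neq0$.

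## II. Comparison with independent batches

### A. Assumptions

We assume $\mathbb E\nabla f(\omega,X)=\nabla F(\omega)$ and use the conditions of [4].

**Assumption 1.** For some $\mu>0$ and all $\omega,\omega'$, $(\omega-\omega')^\top\{\nabla F(\omega)-\nabla F(\omega')\}\ge\mu|\omega-\omega'|^2$.

**Assumption 2.** For a given $q>1$, $\|\nabla f(\omega^*,X)\|_q<\infty$ and $\|\nabla f(\omega,X)-\nabla f(\omega',X)\|_q\le L_q|\omega-\omega'|$ for all $\omega,\omega'$.

**Assumption 3.** With $H=\nabla^2F(\omega^*)$, $|\nabla F(\omega)-H(\omega-\omega^*)|\le\varrho|\omega-\omega^*|^2$ for all $\omega$.

Thus both the additive and the state-dependent parts of the noise may be heavy-tailed. Fix $\alpha\ne0$ and put

$$\Delta_s=\omega_s-\omega^*,\quad \varepsilon_s=-\nabla f(\omega^*,X_s),\quad U_s=\alpha^\top H^{-1}\varepsilon_s,\quad N_j=\sum_{s=1}^jU_s.$$

When it is finite, $\sigma^2=\mathbb EU_1^2$ is the Polyak–Juditsky variance. Define

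$$B_k=\sum_{s=(k-1)m+1}^{km}\alpha^\top\Delta_s,\qquad S=\sum_{k=1}^KB_k,\qquad V^2=\sum_{k=1}^KB_k^2,\qquad R=S/V.$$

Efron's identity [21] gives, for $z>0$,

$$\{T\ge z\}=\{R\ge x\},\qquad x=z\sqrt{K/(K-1+z^2)}. \tag{4}$$

The quantity $\tau=m\gamma_t=\gamma_1t^{1-\beta}/K$ measures the length of a batch relative to the memory of the recursion.

### B. A product inequality

Fix $p\in(1,2]$ with $p\le q$. For a scale $b>0$ and a tolerance $e_0\ge0$, put

$$e_k=e_0+\frac{b^p}{\gamma_t}+bm\gamma_{km}^{p-1},\qquad \mathcal E=\sum_{k=1}^Ke_k\le Ke_0+\frac{tb^p}\tau+Cb\,t^{1-\beta(p-1)}. \tag{5}$$

Given $A\ge1$, call a pair $(\varphi,\mathcal M)$ *admissible* if $\varphi:\mathbb R\to\mathbb C$ and its first two derivatives are bounded by $A$, and the number $\mathcal M$ satisfies $|\mathcal M|\ge1/2$ and $|\mathcal M-\mathbb E\varphi(bN_m)|\le e_0$.

**Proposition 1.** *Under Assumptions 1–3, there are constants $c,C$, depending also on $A$ and $p$, such that the following holds when $\tau\ge C$ and $e_1\le c$. If $(\varphi_0,\mathcal M_0)$ is admissible, $\varphi_0\ge0$ and $\mathcal M_0>0$, then*

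$$e^{-C\mathcal E}\mathcal M_0^K\le\mathbb E\prod_{k=1}^K\varphi_0(bB_k)\le e^{C\mathcal E}\mathcal M_0^K. \tag{6}$$

*If also $\mathcal E\le1$, and $(\varphi,\mathcal M)$ is admissible with $|\varphi|\le\varphi_0$, then*

$$\Big|\mathbb E\prod_{k=1}^K\varphi(bB_k)-\mathcal M^K\Big|\le C\sum_{k=1}^Ke_k\,\mathcal M_0^k\,|\mathcal M|^{K-k}. \tag{7}$$

**Remark 1.** The function $e^y$ is not admissible, and $B_k$ may have no exponential moment. The function $e^{y-y^2/2}$ is bounded, however, and it is the one that governs self-normalized sums. Inequality (6) allows $\mathcal E$ to be large, and it allows $\tau$ to diverge arbitrarily slowly. □

## III. Self-normalized concentration

### A. Two moments

**Theorem 2.** *Suppose that Assumptions 1–3 hold with $q=2$, and that $\sigma>0$. If $z\to\infty$, $z^2/K\to0$ and $K/t^{1-\beta}\to0$, then*

$$\log\mathbb P(T\ge z)=-(1+o(1))\,z^2/2.$$

Replacing $\alpha$ by $-\alpha$ gives the lower tail. We obtain the following counterpart of (2).

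**Corollary 3.** *Under the assumptions of Theorem 2, for every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that, for all $t=Km$ with $2\le K\le c_\eta t^{1-\beta}$ and all $z>0$,*

$$\mathbb P(|T|\ge z)\le C_\eta\exp\Big\{-\frac{1-\eta}2\min(z^2,\,c_\eta K)\Big\}.$$

**Remark 2.** There is no conflict with the sharpness of (2). On the rare runs where an outlier displaces the average, it also lengthens the interval. Typical runs pay nothing to first order. Indeed, if $K\to\infty$ and $\tau\to\infty$, Lemma 9 with $x=1$ and $\varphi(y)=e^{-sy^2}$ gives $V^2/t\to\sigma^2$ in probability. Corollary 3 shows that $R$ is tight, so $\hat\sigma\to\sigma$ in probability. □

### B. Relative error

Let $\mathsf t_{K-1}$ have Student's distribution with $K-1$ degrees of freedom.

**Theorem 4.** *Suppose that Assumptions 1–3 hold with some $q\in(2,3]$, and that $\sigma>0$. If $z_t\ge1$ and*

$$z_t^2=o\Big(\min\big\{K,\ t^{1-\beta}/K,\ t^{2\beta-1},\ t^{1-2/q}\big\}\Big), \tag{8}$$

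*then*

$$\sup_{0\le z\le z_t}\Big|\frac{\mathbb P(T\ge z)}{\mathbb P(\mathsf t_{K-1}\ge z)}-1\Big|\to0.$$

**Remark 3.** The last three terms in (8) come from the batch boundaries, the bias of SGD and the non-normality of the noise, respectively. For $q\ge5/2$, the minimum is largest when $\beta=3/5$ and $K\asymp t^{1/5}$. It is then of order $t^{1/5}$. □

## IV. Infinite variance

**Assumption 4.** For some $\kappa\in(1,2)$, Assumption 2 holds for every $q\in(1,\kappa)$. The tail $\mathbb P(|U_1|>y)$ is regularly varying with index $-\kappa$, and $\mathbb P(U_1>y)/\mathbb P(|U_1|>y)\to c_+\in[0,1]$.

Let $\nu$ have density $\kappa|y|^{-\kappa-1}\{c_+\mathbb I(y>0)+(1-c_+)\mathbb I(y<0)\}$, and define

$$\Lambda(\theta)=\int\big\{e^{\theta(y-y^2/2)}-1-\theta y\big\}\,\nu(dy),\qquad\theta>0. \tag{9}$$

**Theorem 5.** *Suppose that Assumptions 1, 3 and 4 hold, and that $\beta>1/\kappa$. Then $\Lambda$ has a unique positive zero $\theta_*$. If $z\to\infty$, $z^2/K\to0$ and $K\le t^{1-\beta-\eta}$ for some fixed $\eta>0$, then*

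$$\log\mathbb P(T\ge z)=-(\theta_*+o(1))\,z^2/2.$$

*If $c_+=1/2$, then $\theta_*>1$.*

**Remark 4.** The constant is the one found in [14] for i.i.d. sums. For balanced tails, the Student interval is therefore conservative in this range. It can be computed without knowing $\kappa$, or even whether the variance is finite. □

## V. Lower bounds

The plug-in statistic, with the true Hessian supplied, is

$$T^{\rm plug}=\frac{\sqrt t\,\alpha^\top(\bar\omega_t-\omega^*)}{\big[t^{-1}\sum_{s=1}^t\{\alpha^\top H^{-1}\nabla f(\omega_{s-1},X_s)\}^2\big]^{1/2}}.$$

**Theorem 6.** *Fix $\beta\in(1/2,1)$, $\gamma_1>0$ and $\kappa>2$, and let $d=2$ and $\alpha=(1,0)^\top$. There are two problems, with laws $\mathbb P$ and $\tilde{\mathbb P}$ and a common starting point, that satisfy Assumptions 1–3 for all $q<\kappa$ and have $\sigma>0$. Their values of $\alpha^\top\omega^*$ are $0$ and $c_0>0$, respectively. For all large $t$:*

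*(i) For every Borel set $E\subset\mathbb R^t$,*

$$\mathbb P\{(\alpha^\top\omega_s)_{s\le t}\in E\}\ge e^{-Ct^{1-\beta}}\,\tilde{\mathbb P}\{(\alpha^\top\omega_s)_{s\le t}\in E\}.$$

*(ii) $\mathbb P(T^{\rm plug}\ge ct^{\beta-1/2})\ge ct^{-\beta\kappa}$.*

**Remark 5.** Consider an interval computed from $(\alpha^\top\omega_s)_{s\le t}$ that shrinks to the true value under $\tilde{\mathbb P}$. It excludes $0$ with $\tilde{\mathbb P}$-probability tending to one. By (i), its error probability under $\mathbb P$ is eventually at least $e^{-Ct^{1-\beta}}/2$. Thus the range $\log(1/\delta)=o(t^{1-\beta})$ supplied by Theorem 2 has the optimal order among such procedures.

By (ii), the plug-in statistic loses Gaussian decay already when $z^2$ is a large multiple of $\log t$. Theorems 2 and 4 apply to the same problem. □

## VI. Proofs

### A. Lemmas

For $p\in(1,2]$, we use the inequality $|y+y'|^p\le|y|^p+p|y|^{p-2}y^\top y'+C|y'|^p$ (see [4, Lemma 12]). It implies, for vector martingale differences $Y_i$,

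$$\mathbb E\Big|\sum_iY_i\Big|^p\le C\sum_i\mathbb E|Y_i|^p. \tag{10}$$

Write $\Gamma_{s,j}=\sum_{i=s+1}^j\gamma_i$ and $\Pi_{s,j}=\prod_{i=s+1}^j(I-\gamma_iH)$. As in [3], define the weights $w_{s,n}=\gamma_s\sum_{j=s}^n\Pi_{s,j}\alpha$.

**Lemma 7.** *We have $\|\Pi_{s,j}\|\le Ce^{-\mu\Gamma_{s,j}}$. For $1\le s\le n$ and $r\in[1,2]$,*

$$\gamma_se^{-\mu\Gamma_{s,n}}\le C\gamma_n,\qquad \gamma_s\sum_{j\ge s}e^{-\mu\Gamma_{s,j}}\le C,\qquad \sum_{s\le n}\gamma_s^re^{-\mu\Gamma_{s,n}}\le C\gamma_n^{r-1}, \tag{11}$$

$$|w_{s,n}|\le C,\qquad\sum_{s\le n}|w_{s,n}-H^{-1}\alpha|\le C/\gamma_n. \tag{12}$$

*For $0\le s<j$,*

$$\mathbb E(|\Delta_j|^p\mid\mathcal F_s)\le Ce^{-\mu\Gamma_{s,j}}|\Delta_s|^p+C\gamma_j^{p-1}. \tag{13}$$

*Proof.* For all but finitely many $i$, we have $\|I-\gamma_iH\|\le e^{-\mu\gamma_i}$ and $\{i/(i-1)\}^2\le e^{\mu\gamma_i/2}$. This gives the first claim, and also $(\gamma_s/\gamma_j)^2\le Ce^{\mu\Gamma_{s,j}/2}$. Comparison with an integral shows that $\sum_{j\ge s}\gamma_je^{-\mu\Gamma_{s,j}/4}$ and $\sum_{s\le j}\gamma_se^{-\mu\Gamma_{s,j}/4}$ are bounded. These facts yield (11) and $|w_{s,n}|\le C$.

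Since $\gamma_{j+1}H\Pi_{s,j}=\Pi_{s,j}-\Pi_{s,j+1}$,

$$w_{s,n}-H^{-1}\alpha=-H^{-1}\Pi_{s,n+1}\alpha+\sum_{j=s}^n(\gamma_s-\gamma_{j+1})\Pi_{s,j}\alpha.$$

By (11), the norms of the first term sum to at most $C/\gamma_n$. Also,

$$\gamma_s-\gamma_{j+1}\le\frac{\gamma_s(j+1-s)}s\le\frac{\gamma_j}{s\gamma_s}\Big(\frac{\gamma_s}{\gamma_j}\Big)^2(\gamma_1+\Gamma_{s,j}).$$

Hence the second term has norm at most $C/(s\gamma_s)$. Summing over $s$ proves (12).

Finally, Assumptions 1 and 2 give

$$\mathbb E(|\Delta_i|^p\mid\mathcal F_{i-1})\le(1-p\mu\gamma_i+C\gamma_i^p)|\Delta_{i-1}|^p+C\gamma_i^p.$$

The coefficient is at most $e^{-\mu\gamma_i}$ for large $i$. Iterating and using (11) proves (13). □

The next lemma shows that the batches form an approximate first-order autoregression. Put $g_k=\gamma_{km}$ and $D_k=mg_k^{p-1}$. Define

$$\xi_k=\Delta_{km}/g_k,\qquad\Psi_k=g_k|\xi_k|^p\quad(k\ge1),\qquad\xi_0=0,\quad\Psi_0=0.$$

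Write $\mathbb E_{k-1}$ for expectation given $\mathcal F_{(k-1)m}$. For $s$ in batch $k$, let $w_s=w_{s,km}$ and $P_s=\gamma_s\Pi_{s,km}/g_k$. With sums over that batch, set

$$B_k'=\sum_sw_s^\top\varepsilon_s,\qquad\xi_k'=\sum_sP_s\varepsilon_s.$$

These variables are independent of $\mathcal F_{(k-1)m}$. By (10) and (11),

$$\|P_s\|\le C,\qquad\sum_s\|P_s\|\le C/\gamma_t,\qquad\mathbb E|\xi_k'|^p\le C/\gamma_t. \tag{14}$$

**Lemma 8.** *If $\tau\ge1$, there are deterministic $\ell_k$ and $\Theta_k$, with $|\ell_k|\le C$ and $\|\Theta_k\|\le Ce^{-\mu\tau}$, such that*

$$(B_k,\xi_k)=(B_k'+\ell_k^\top\xi_{k-1},\ \xi_k'+\Theta_k\xi_{k-1})+J_k,$$

$$\mathbb E_{k-1}|J_k|\le CD_k(1+\Psi_{k-1}),\qquad\mathbb E_{k-1}\Psi_k\le C+Ce^{-\mu\tau}\Psi_{k-1}. \tag{15}$$

*Proof.* Write $\Delta_s=(I-\gamma_sH)\Delta_{s-1}+\gamma_s(\varepsilon_s+\zeta_s-r_s)$, where

$$\zeta_s=\nabla F(\omega_{s-1})-\nabla f(\omega_{s-1},X_s)+\nabla f(\omega^*,X_s),\qquad r_s=\nabla F(\omega_{s-1})-H\Delta_{s-1}.$$

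The $\zeta_s$ are martingale differences with $\mathbb E(|\zeta_s|^p\mid\mathcal F_{s-1})\le C|\Delta_{s-1}|^p$. Moreover, $|r_s|\le C\min(|\Delta_{s-1}|^2,|\Delta_{s-1}|)\le C|\Delta_{s-1}|^p$.

Let $k\ge2$ and $n=(k-1)m$, and note that $g_k\le g_{k-1}\le2g_k$. Solving the recursion from time $n$ gives the decomposition with

$$\ell_k=g_{k-1}\sum_{j=n+1}^{km}\Pi_{n,j}\alpha,\qquad\Theta_k=\frac{g_{k-1}}{g_k}\Pi_{n,km},$$

$$J_k=\sum_s\big(w_s^\top(\zeta_s-r_s),\ P_s(\zeta_s-r_s)\big).$$

Lemma 7 gives the bounds on $\ell_k$ and $\Theta_k$, because $\Gamma_{n,km}\ge\tau$. By (11), (13) and $mg_k\ge1$,

$$Q:=\sum_s\mathbb E_{k-1}|\Delta_{s-1}|^p\le Cg_{k-1}^{p-2}\Psi_{k-1}+CD_k\le CD_k(1+\Psi_{k-1}).$$

By (10), $\mathbb E_{k-1}|J_k|\le C(Q^{1/p}+Q)\le C(1+Q)$. Since $D_k\ge\gamma_1^{p-2}$, this proves the first part of (15). The second part follows from (13).

For $k=1$, take $\ell_1=0$ and $\Theta_1=0$, and include in $J_1$ the terms that are linear in $\Delta_0$. They are bounded by Lemma 7. In this case (13) gives $Q\le C+C\sum_{s\le m}\gamma_s^{p-1}\le CD_1$ and $\mathbb E\Psi_1\le C$. □

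### B. Proof of Proposition 1

The linear effect of one batch on the next is too large to be treated as an error. We cancel it with an affine corrector, in the spirit of the perturbed test function method [22].

*Step 1: one batch.* For an admissible pair $(\varphi,\mathcal M)$, define deterministic vectors by $v_K=0$ and

$$\mathcal Mv_{k-1}=\mathbb E\varphi'(bB_k')\,\ell_k+\mathbb E\varphi(bB_k')\,\Theta_k^\top v_k.$$

For large $\tau$ we have $|v_{k-1}|\le C+|v_k|/2$, so $|v_k|\le C$. Put $h_k=1+bv_k^\top\xi_k$, so that $h_0=h_K=1$. We claim that

$$\big|\mathbb E_{k-1}\{\varphi(bB_k)h_k\}-\mathcal Mh_{k-1}\big|\le Ce_k(1+\Psi_{k-1}). \tag{16}$$

Write $y=\xi_{k-1}$ and $(\bar B,\bar\xi)=(B_k,\xi_k)-J_k$. Replacing $(B_k,\xi_k)$ by $(\bar B,\bar\xi)$ changes $\varphi(bB_k)h_k$ by at most

$$Cb|J_k|+C\min(1,b|J_k|)\,b|\bar\xi|\le C\big(b|J_k|+b^p|\bar\xi|^p\big).$$

Both $\varphi$ and $\varphi'$ are Hölder continuous of order $p-1$. Therefore

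$$\varphi(b\bar B)(1+bv_k^\top\bar\xi)=\varphi(bB_k')\{1+bv_k^\top(\xi_k'+\Theta_ky)\}+b\varphi'(bB_k')\ell_k^\top y+O\big(b^p|y|^p+b^p|\bar\xi|^p\big).$$

By (14) and (15), these errors have conditional mean at most $Ce_k(1+\Psi_{k-1})$. The terms that are linear in $y$ have conditional mean exactly $\mathcal Mbv_{k-1}^\top y$. Two terms remain.

For the first, delete the $s$-th summand from $B_k'$ and use $\mathbb E\varepsilon_s=0$. This gives $|\mathbb E\{\varphi(bB_k')\varepsilon_s\}|\le Cb^{p-1}$. By (14),

$$b\,|\mathbb E\{\varphi(bB_k')\xi_k'\}|\le Cb^p/\gamma_t.$$

For the second, move the weights $w_s$ linearly to $H^{-1}\alpha$. The same deletion argument, applied to $\varphi'$, bounds the gradient of $\mathbb E\varphi(b\sum_sw_s^\top\varepsilon_s)$ with respect to each $w_s$ by $Cb^p$ along this path. By (12),

$$|\mathbb E\varphi(bB_k')-\mathbb E\varphi(bN_m)|\le Cb^p/\gamma_t.$$

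Together with $|\mathbb E\varphi(bN_m)-\mathcal M|\le e_0$, this proves (16).

*Step 2: nonnegative products.* Apply Step 1 to $(\varphi_0,\mathcal M_0)$, for which the $v_k$ are real. Let $Z_k=\mathcal M_0^{-k}\prod_{j\le k}\varphi_0(bB_j)$, and define

$$a_k=\mathbb EZ_k,\qquad a_k^+=\mathbb EZ_k(1+\Psi_k),\qquad\tilde a_k=\mathbb EZ_kh_k.$$

All three equal one at $k=0$. Note that $b|\xi_k|\le e_1^{1/p}(1+\Psi_k)$. By (15) and (16), there is $C_0\ge1$ such that

$$a_k^+\le C_0(a_{k-1}+e^{-\mu\tau}a_{k-1}^+),\qquad|\tilde a_k-\tilde a_{k-1}|\le C_0e_ka_{k-1}^+,\qquad|\tilde a_k-a_k|\le C_0e_1^{1/p}a_k^+.$$

We show by induction that $a_k^+\le4C_0a_k$. Suppose this holds at $k-1$. If $4C_0e^{-\mu\tau}\le1$, the first inequality gives $a_k^+\le2C_0a_{k-1}$. The other two then give

$$|a_k-a_{k-1}|\le10C_0^2e_1^{1/p}a_{k-1}\le a_{k-1}/2$$

when $e_1$ is small. Hence $a_k^+\le4C_0a_k$.

It follows that $|\tilde a_k-a_k|\le a_k/2$ and $|\tilde a_k/\tilde a_{k-1}-1|\le8C_0^2e_k$. Thus $|\log\tilde a_k|\le C\mathcal E$ for every $k$. Since $\tilde a_K=a_K$, we obtain (6). We also obtain $a_k^+\le Ce^{C\mathcal E}$.

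*Step 3: complex products.* Now use the correctors of $(\varphi,\mathcal M)$, and let $F_k=\prod_{j\le k}\varphi(bB_j)$. Then

$$\mathbb EF_K-\mathcal M^K=\sum_{k=1}^K\mathcal M^{K-k}\,\mathbb E\big[F_{k-1}\{\varphi(bB_k)h_k-\mathcal Mh_{k-1}\}\big].$$

By (16) and $|\varphi|\le\varphi_0$, the $k$-th expectation is at most $Ce_k\mathcal M_0^{k-1}a_{k-1}^+$ in modulus. This proves (7). □

### C. Proofs of Theorems 2 and 5 and Corollary 3

We treat both theorems together. Once Lemma 9 is available, the argument follows the method of [14].

In the setting of Theorem 2, put

$$\kappa=2,\qquad G(b)=\sigma^2b^2,\qquad\mathcal A\varphi=\varphi''(0)/2.$$

In the setting of Theorem 5, put

$$G(b)=\mathbb P(|U_1|>1/b),\qquad\mathcal A\varphi=\int\{\varphi(y)-\varphi(0)-\varphi'(0)y\}\,\nu(dy).$$

In both cases $\mathcal A[\varphi(a\,\cdot)]=a^\kappa\mathcal A\varphi$ for $a>0$. Let $x\ge1$ with $x^2/K\to0$, and choose $b\to0$ so that $tG(b)\sim x^2$.

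**Lemma 9.** *Let $\varphi\ge0$ be a fixed bounded function with three bounded derivatives and $\varphi(0)=1$. Then*

$$x^{-2}\log\mathbb E\prod_{k=1}^K\varphi(bB_k)\to\mathcal A\varphi.$$

*Proof.* Let $\chi_b(y)=\mathbb E\varphi(y+bU_1)-\varphi(y)$. We have $\mathbb EU_1=0$ and

$$\mathbb E\min(b^2U_1^2,\,b|U_1|)\le CG(b),$$

where Karamata's theorem is used if $\kappa<2$. Hence $|\chi_b'|\le CG(b)$. Also $\chi_b(0)/G(b)\to\mathcal A\varphi$. For $\kappa=2$ this follows from dominated convergence, and for $\kappa<2$ from regular variation and Karamata's theorem.

Since $mG(b)\sim x^2/K\to0$, truncation at $1/b$ gives

$$\max_{j\le m}\mathbb E|bN_j|\le C\{\sqrt{mG(b)}+mG(b)\}\to0.$$

Consequently,

$$\mathbb E\varphi(bN_m)-1=\sum_{j=0}^{m-1}\mathbb E\chi_b(bN_j)=mG(b)\{\mathcal A\varphi+o(1)\}.$$

By (6) with $e_0=0$, it remains to check that $\mathcal E=o(x^2)$ and $e_1\to0$.

If $\kappa=2$, take $p=2$. Then $\mathcal E\le C(x^2/\tau+xt^{1/2-\beta})=o(x^2)$, and $bD_1\le CxK^{-1/2}m^{1/2-\beta}\to0$.

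If $\kappa<2$, then $b=(x^2/t)^{1/\kappa}t^{o(1)}$. Since $\beta>1/\kappa$, we can take $p<\kappa$ so close to $\kappa$ that $1-p/\kappa<\eta$ and $\eta':=\beta(p-1)-1+1/\kappa>0$. Then

$$\mathcal E\le x^2t^{1-p/\kappa-\eta+o(1)}+x^{2/\kappa}t^{-\eta'+o(1)}=o(x^2).$$

Moreover, $bD_1\le m^{-\eta'}t^{o(1)}\to0$, because $m\ge t^\beta$.

In both cases $e_1\le\mathcal E/K+bD_1\to0$. □

From now on let $x\to\infty$, and put $\rho=bV/x$. On $\{R\ge x\}$ we have $bS\ge x^2\rho$.

**Lemma 10.** *For every $A>0$ there are $0<\rho_0<1<\rho_1$ such that eventually*

$$\mathbb P(R\ge x,\ \rho\notin[\rho_0,\rho_1])\le e^{-Ax^2}.$$

*Proof.* Markov's inequality and Lemma 9, with $\varphi(y)=e^{-y^2/(2\rho_0^2)}$, give

$$x^{-2}\log\mathbb P(\rho<\rho_0)\le\tfrac12+\rho_0^{-\kappa}\mathcal A[e^{-y^2/2}]+o(1).$$

Since $\mathcal A[e^{-y^2/2}]<0$, this is below $-A-1$ for small $\rho_0$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $[-1,1]$ and one outside $[-2,2]$. Put $\psi_a(y)=y\{1-\chi(y/a)\}$. By the Cauchy–Schwarz inequality,

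$$bS\le\sum_k\psi_a(bB_k)+x\rho\Big\{\sum_k\chi(bB_k/a)\Big\}^{1/2}.$$

Thus, on $\{R\ge x,\ \rho>\rho_1\}$, either $\sum_k\chi(bB_k/a)\ge x^2/4$ or $\sum_k\psi_a(bB_k)\ge x^2\rho_1/2$. By Lemma 9, the logarithms of the probabilities of these events, divided by $x^2$, are at most

$$-(A+2)+a^{-\kappa}\mathcal A[e^{4(A+2)\chi}]+o(1)\qquad\text{and}\qquad-\rho_1/2+\mathcal A[e^{\psi_a}]+o(1).$$

Choose $a$ large, and then $\rho_1$ large. □

*Proof of Theorems 2 and 5.* Let $\Lambda(\theta)=\mathcal A[e^{\theta(y-y^2/2)}]$. If $\kappa=2$, then $\Lambda(\theta)=(\theta^2-\theta)/2$, whose positive zero is $\theta_*=1$.

If $\kappa<2$, then $\Lambda$ is given by (9) and is smooth and strictly convex on $(0,\infty)$. By scaling,

$$\Lambda(\theta)=\theta^{\kappa/2}\mathcal A[e^{\sqrt\theta y-y^2/2}]=\theta^\kappa\mathcal A[e^{y-y^2/(2\theta)}].$$

The first expression shows that $\Lambda(0+)=0$ and that $\Lambda<0$ near zero. In the second, the factor multiplying $\theta^\kappa$ increases to $\int(e^y-1-y)\,\nu(dy)\in(0,\infty]$. So there is a unique positive zero $\theta_*$, and $\Lambda'(\theta_*)>0$. If $c_+=1/2$, then $\Lambda(1)=\int(e^{-y^2/2}\cosh y-1)\,\nu(dy)<0$, so $\theta_*>1$.

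In (4) we have $x\sim z$, so it suffices to study $\mathbb P(R\ge x)$. For $a>0$, put $W_a=abS-a^2x^2\rho^2/2$. Lemma 9 gives

$$x^{-2}\log\mathbb Ee^{\theta W_a}\to a^\kappa\Lambda(\theta),\qquad\theta>0. \tag{17}$$

For the upper bound, fix $\epsilon\in(0,1)$ and apply Lemma 10 with $A=\theta_*$. Cover $[\rho_0,\rho_1]$ by finitely many intervals $[1/a,(1+\epsilon)/a]$. If $R\ge x$ and $\rho$ lies in such an interval, then

$$W_a\ge x^2\{1-(a\rho-1)^2\}/2\ge x^2(1-\epsilon^2)/2.$$

By (17) at $\theta_*$, this event has probability at most $\exp\{-\theta_*(1-\epsilon^2)x^2/2+o(x^2)\}$.

For the lower bound, choose $a$ with $a^\kappa\Lambda'(\theta_*)=1/2+\epsilon$. Under the law with density proportional to $e^{\theta_*W_a}$, (17) and Markov's inequality show that $W_a/x^2\to1/2+\epsilon$ in probability. Hence

$$\mathbb P\big(\tfrac12\le W_a/x^2\le\tfrac12+2\epsilon\big)\ge\exp\{-\theta_*(\tfrac12+2\epsilon)x^2-o(x^2)\}.$$

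On this event, $abS\ge x^2(1+a^2\rho^2)/2\ge ax^2\rho$ and $S>0$, so $R\ge x$. Letting $\epsilon\downarrow0$ completes the proof. □

*Proof of Corollary 3.* There is an integer $j$ such that $\mathbb P(|T|\ge z)\le2e^{-(1-\eta)z^2/2}$ whenever $z\ge j$, $z^2\le K/j$ and $K\le t^{1-\beta}/j$. Otherwise, a sequence of violations would contradict Theorem 2 for $\alpha$ or for $-\alpha$. Take $c_\eta=1/j$ and $C_\eta=2e^{j^2/2}$. The claim then holds for all $z^2\le c_\eta K$, and it extends to larger $z$ by monotonicity. □

### D. Proof of Theorem 4

Rescale $\alpha$ so that $\sigma=1$. Take $p=2$, $b=x/\sqrt t$ and $\lambda=x/\sqrt K$, and let $Z$ be standard normal. If $\varphi$ has three bounded derivatives, Lindeberg's replacement argument gives

$$|\mathbb E\varphi(bN_m)-\mathbb E\varphi(\lambda Z)|\le Cmb^q.$$

We may therefore use Proposition 1 with $\mathcal M=\mathbb E\varphi(\lambda Z)$ and $e_0=Cmb^q$. For $1\le x\le z_t$, condition (8) gives $\lambda\to0$ and

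$$\mathcal E\le C\big(x^qt^{1-q/2}+x^2/\tau+xt^{1/2-\beta}\big)\to0,\qquad e_k\le\frac{\mathcal E}K\Big(\frac Kk\Big)^\beta. \tag{18}$$

First take $x=1$. The choices $\varphi(y)=e^{isy}$ and $\varphi_0=1$ in (7) show that $S/\sqrt t$ is asymptotically standard normal. The choice $\varphi_0(y)=e^{-sy^2}$ in (6) shows that $V^2/t\to1$ in probability. This proves the theorem for bounded $z$.

By passing to subsequences, it remains to treat $x\to\infty$ in (4). We shall prove that

$$\mathbb P(R\ge x)\sim\mathcal P:=\frac{(1-\lambda^2)^{K/2}}{x\sqrt{2\pi}}. \tag{19}$$

This suffices. Indeed, for i.i.d. centered normal batches, $R/\sqrt K$ has density proportional to $(1-y^2)^{(K-3)/2}$. Integrating it gives $\mathbb P(\mathsf t_{K-1}\ge z)\sim\mathcal P$.

*Step 1: a tilted local limit theorem.* Let $(u,v)$ range over a fixed compact subset of $(0,\infty)^2$. Put $h(y)=uy-vy^2/2$ and

$$W=\sum_kh(bB_k)=ubS-vx^2\rho^2/2.$$

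The corresponding Gaussian cumulant function is

$$\Lambda_t(\theta)=K\log\mathbb Ee^{\theta h(\lambda Z)}=-\frac K2\log(1+\theta v\lambda^2)+\frac{\theta^2u^2x^2}{2(1+\theta v\lambda^2)}.$$

On bounded complex sets, $\Lambda_t''(\theta)=x^2(u^2+o(1))$. So for each fixed $s_0$, uniformly in $|s|\le s_0$,

$$\Lambda_t(1+is)-\Lambda_t(1)=is\Lambda_t'(1)-s^2x^2(u^2+o(1))/2. \tag{20}$$

Define the finite measure $\mathsf Q(dy)=e^{y-\Lambda_t(1)}\,\mathbb P(W\in dy)$, and let $\hat{\mathsf Q}$ be its Fourier transform. Apply (7) with $\varphi=e^{(1+is)h}$ and $\varphi_0=e^h$. By (20),

$$\big|\hat{\mathsf Q}(s)-e^{\Lambda_t(1+is)-\Lambda_t(1)}\big|\le C\sum_{k=1}^Ke_k\,e^{-cs^2\lambda^2(K-k+1)}.$$

As in [23], the error made at batch $k$ is smoothed by the later batches. By (18), $x$ times the integral of the right side over $s$ is at most

$$C\sum_{k=1}^Ke_k\Big(\frac K{K-k+1}\Big)^{1/2}\le C\mathcal E\to0.$$

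Together with (20), this gives

$$x\int_{-s_0}^{s_0}\big|e^{-is\Lambda_t'(1)}\hat{\mathsf Q}(s)-e^{-s^2u^2x^2/2}\big|\,ds\to0.$$

We now use the standard smoothing argument for local limit theorems (cf. [24]). The indicator of a bounded interval lies between integrable functions with compactly supported Fourier transforms and arbitrarily close integrals. Fourier inversion therefore gives, for each fixed bounded interval $I$,

$$ux\sqrt{2\pi}\,\mathsf Q(\Lambda_t'(1)+I)\to|I|,\qquad\sup_y\mathsf Q([y,y+1])\le C/x.$$

Integrating $e^{-y}$ against $\mathsf Q$, we obtain, uniformly in $(u,v)$,

$$\mathbb P(W\ge y)\le Cx^{-1}e^{\Lambda_t(1)-y}\quad\text{for all }y, \tag{21}$$

$$\mathbb P\{W\ge\Lambda_t'(1)-\epsilon\}\sim\frac{e^{\Lambda_t(1)-\Lambda_t'(1)+\epsilon}}{ux\sqrt{2\pi}}\quad\text{for fixed }\epsilon\ge0. \tag{22}$$

*Step 2: the main contribution.* Take $u=v=(1-\lambda^2)^{-1}$. Then

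$$\Lambda_t'(1)=\frac{ux^2}2,\qquad\Lambda_t(1)-\Lambda_t'(1)=\frac K2\log(1-\lambda^2),$$

$$W-\Lambda_t'(1)=u(bS-x^2\rho)-\frac{ux^2(\rho-1)^2}2.$$

Thus $W\ge\Lambda_t'(1)$ implies $R\ge x$, and (22) gives the lower bound in (19).

Conversely, fix $\epsilon\in(0,1)$. If $R\ge x$ and $|\rho-1|\le\epsilon/x$, then $W\ge\Lambda_t'(1)-\epsilon$. This event has probability at most $(e^\epsilon+o(1))\mathcal P$.

*Step 3: the other values of $\rho$.* Lemma 10 with $A=1$ shows that $\rho\notin[\rho_0,\rho_1]$ contributes $o(\mathcal P)$. Cover the remaining values by intervals of length $1/x$ whose endpoints nearest to one are

$$r=1\pm(\epsilon+j)/x\in[\rho_0,\rho_1],\qquad j=0,1,\ldots$$

For such an interval, choose

$$w=\mp\min(\lambda^2/2,\,K^{-1/2}),\qquad v=\frac{1+w/\lambda^2}{1-\lambda^2},\qquad u=r(1+v\lambda^2).$$

These pairs $(u,v)$ stay in a compact subset of $(0,\infty)^2$. Also, $u-vr=-rw/\lambda^2$, so $(u-vr)(\rho-r)\ge0$ on the interval. Hence, if $R\ge x$ and $\rho$ lies in the interval,

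$$W\ge x^2(u\rho-v\rho^2/2)\ge x^2(ur-vr^2/2)-1.$$

Since $1+v\lambda^2=(1+w)/(1-\lambda^2)$ and $-\log(1+w)\le-w+w^2$,

$$\begin{aligned}\Lambda_t(1)-x^2(ur-vr^2/2)&=\frac K2\{\log(1-\lambda^2)-\log(1+w)+r^2w\}\\&\le\frac K2\log(1-\lambda^2)+\frac12-\frac{\epsilon+j}2\min\Big(\frac x2,\frac1\lambda\Big).\end{aligned}$$

By (21), all these intervals together contribute at most

$$C\mathcal P\sum_{j\ge0}\exp\Big\{-\frac{\epsilon+j}2\min\Big(\frac x2,\frac1\lambda\Big)\Big\}=o(\mathcal P).$$

Letting $\epsilon\downarrow0$ proves (19). □

### E. Proof of Theorem 6

By rescaling $f$, we may assume that $\gamma_1=1/2$. Let $X=(X^{(1)},X^{(2)})$ have independent symmetric coordinates, with $X^{(1)}=\pm1$ and $\mathbb P(|X^{(2)}|>y)=y^{-\kappa}$ for $y\ge1$.

Let $\psi$ be smooth and compactly supported, with $\psi(y)=y$ on $[-2,2]$. Let $\chi:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. The first problem is

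$$f(\omega,X)=|\omega|^2/2-c_0\,\psi(\omega^{(1)})\chi(\omega^{(2)})-X^\top\omega,\qquad\omega_0=(0,2)^\top.$$

The second problem is obtained by replacing $\chi$ with the constant one.

For small $c_0\in(0,1)$, both objectives have Hessians between $I/2$ and $3I/2$ and bounded third derivatives, and $c_0|\psi\chi'|\le1$. So Assumptions 1–3 hold for all $q<\kappa$. The minimizers are $0$ and $(c_0,0)^\top$, and both problems have $H=I$ and $\sigma=1$.

By induction, $|\omega_s^{(1)}|\le2$ and

$$\omega_s^{(1)}=\sum_{i=1}^s\gamma_i\Pi_{i,s}\{X_i^{(1)}+c_0\chi(\omega_{i-1}^{(2)})\}, \tag{23}$$

where $\Pi_{i,s}$ is now a scalar. We have $\Pi_{i,s}\ge e^{-2\Gamma_{i,s}}$ and $\sum_i\gamma_i\Pi_{i,s}\le1$. Hence, if $X_n^{(2)}\ge0$, then for $n\le s\le t$,

$$\omega_s^{(2)}\ge\gamma_ne^{-2\Gamma_{n,t}}X_n^{(2)}-|\omega_{n-1}^{(2)}|-1-\sum_{i=n+1}^t\gamma_i|X_i^{(2)}|. \tag{24}$$

(i) Take $n=1$, and consider the event

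$$\sum_{i=2}^t\gamma_i|X_i^{(2)}|\le C_1t^{1-\beta},\qquad X_1^{(2)}\ge e^{C_2t^{1-\beta}}.$$

Choose $C_1$ large, and then $C_2$ large. By Markov's inequality and independence, the event has probability at least $e^{-Ct^{1-\beta}}$. By (24), it forces $\omega_s^{(2)}\ge2$ for $0\le s\le t$.

Drive both problems with the same samples. On this event their first coordinates coincide, by (23). The event depends only on $(X_i^{(2)})$, while the first coordinate in the second problem depends only on $(X_i^{(1)})$. Independence proves (i).

(ii) Take $l=\lceil t^\beta\rceil$ and $n=t-2l$. For large $t$, both $\Gamma_{n,t}$ and $\mathbb E|\omega_{n-1}^{(2)}|$ are bounded. By Markov's inequality and symmetry, for large $C_1$ the event

$$|\omega_{n-1}^{(2)}|+\sum_{i=n+1}^t\gamma_i|X_i^{(2)}|\le C_1,\qquad\sum_{s=1}^t\sum_{i=1}^s\gamma_i\Pi_{i,s}X_i^{(1)}\ge0$$

has probability at least $1/4$. It is independent of $X_n^{(2)}$. Its intersection with $\{X_n^{(2)}\ge C_2t^\beta\}$ therefore has probability at least $ct^{-\beta\kappa}$.

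For large $C_2$, (24) gives $\omega_s^{(2)}\ge2$ for $n\le s\le t$ on this intersection. By (23),

$$\sum_{s=1}^t\omega_s^{(1)}\ge c_0\sum_{s=n+l}^t(1-\Pi_{n,s})\ge c_0(1-e^{-1/2})\,t^\beta.$$

The first coordinate of every stochastic gradient along the path is at most $4$ in absolute value. So the denominator of $T^{\rm plug}$ is at most $4$, and $T^{\rm plug}\ge ct^{\beta-1/2}$. □

## VII. Conclusion and discussion

The polynomial term in the Nagaev inequality limits the accuracy of averaged SGD as a point estimator, but it does not limit the coverage of the batch-means interval. Under Assumptions 1–3 with two moments and $\sigma>0$, that interval has the correct error exponent for $1\ll\log(1/\delta)\ll K\ll t^{1-\beta}$. The scale $t^{1-\beta}$ is optimal for methods based on the trajectory of the functional. Batch means record the nonlinear response to an outlier, which the plug-in variance can miss.

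Two questions remain. We have not shown that the range (8) for exact relative error is optimal. Also, Theorem 6(i) does not apply to normalizers that use the full gradient vectors, and these might reach higher confidence levels.
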